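# Minimax Binning for the Normalized Unexplained Variance (nUV) and the Exact Limit of Template Matching under Monotonic Distortions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The normalized unexplained variance (nUV) compares a window to a binned template, and Fazekas and Kovács showed how to select the bins when the second moments of the distortion are known. We ask what can be guaranteed when the distortion is only known to be non-decreasing, and how much is lost by committing to one binning. We determine the worst case of every binning exactly. For a template of $d$ distinct values in Gaussian noise, the asymptotically best binning has about $1.35\ln d$ bins, equally spaced in the logit of the rank. We then determine the best asymptotic performance of *any* measure. At signal-to-noise ratio $\kappa\sqrt{\ln d}$ and false positive rate $\alpha$, the minimax power tends to $\Phi(c_*\kappa-z_\alpha)$, with an explicit constant $c_*\approx1.336$. An exponential average over all two-bin slicings attains this limit. This gives the sharp constant for testing against the monotone cone, where only the rate was known. For the same guarantee, the likelihood ratio test needs $2.31$ times as much signal energy, and the best binning needs $3.40$ times as much.

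*Keywords:* template matching, normalized unexplained variance, optimal binning, monotone cone, minimax testing

## 1. Introduction

A template matcher has to recognize a pattern after its intensities have been distorted and noise has been added. Which measure does this best depends on what is known about the distortion, and two situations can be distinguished.

*Known distribution of distortions.* Matching by Tone Mapping [1], renamed nUV by Fazekas and Kovács [2], regresses the window on the binned template. In [2], the bin boundaries are fitted to the cross-product matrix of a random distortion, and the number of bins is left to the user.

*Known class of distortions.* Often one knows only that the tone mapping preserves the order of intensities, as exposure, gamma correction and clipping do. A measure should then be judged by its performance under the worst such mapping. This paper treats that situation. We first review the related work.

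*Linear measures* correlate the window with a fixed vector. Abelson and Tukey [3] found the vector whose smallest correlation with a monotonic sequence is largest.

*Isotonic measures* fit the best monotonic mapping to the window. Kovács [4] introduced monotonic fits into template matching. The unbinned fit gives Bartholomew's likelihood ratio test [5, 6].

*Oblivious histograms* use geometrically growing bins to approximate all monotone densities in $L_1$. They are due to Birgé [7]; see also [8]. Our bins are a two-sided relative of these, designed for the relative squared error.

*Minimax testing* compares all possible decision rules. The closest result to ours is by Wei, Wainwright and Guntuboyina [9]. They proved that the squared separation needed to distinguish monotonic from constant means has order $\sigma^2\sqrt{\ln d}$, and that the likelihood ratio test attains this order. Han, Sen and Shen [10] gave asymptotic power formulae for likelihood ratio tests against convex cones. Ingster and Suslina [11, 12] developed sharp asymptotics through sparse product priors and also studied positive signals. Kipnis [13] uses sharp constants to choose the number of bins in calibration testing. To our knowledge, neither the sharp constant nor an asymptotically minimax test was known for the monotone cone.

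This paper makes three contributions.

1. We compute the worst case of every binning for every template, which gives the minimax binning for a prescribed number of bins (Theorem 1).
2. We determine the asymptotically optimal number of bins and the resulting ROC curve (Theorem 2).
3. We determine the minimax ROC curve among all measures and give a simple measure attaining it (Theorem 3). It follows that the likelihood ratio test is not asymptotically minimax.

Section 2 formulates the problem. Section 3 treats binning, and Section 4 treats arbitrary measures. Section 5 compares the results and Section 6 concludes. The longer proofs are in the appendices.

## 2. Brief Introduction to nUV and Problem Formulation

Let $\mathbf t,\mathbf w\in\mathbb R^d$ be a non-constant template and a window, with the coordinates ordered so that $\mathbf t_1\le\dots\le\mathbf t_d$. A tone mapping $\mathcal M$ acts by $\mathcal M[\mathbf t]_i=\mathcal M(\mathbf t_i)$. Let $P$ be the projection that subtracts the mean, so that $\operatorname{var}(\mathbf w)=\|P\mathbf w\|^2/d$. We write $\Phi$ for the standard normal distribution function and put $z_\alpha=\Phi^{-1}(1-\alpha)$.

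### 2.1. Piecewise constant approximation

An index $k$ is a *cut* if $\mathbf t_k<\mathbf t_{k+1}$. A binning is a sequence $0=k_0<k_1<\dots<k_b=d$ whose inner terms are cuts. Its bins are the index sets $(k_{j-1},k_j]$. Let $A$ be the projection replacing each coordinate by the mean of its bin. The nUV dissimilarity is
$$D_A(\mathbf t,\mathbf w)=\frac{\|\mathbf w-A\mathbf w\|^2}{\|P\mathbf w\|^2}.$$

Let $\mathbf h_k$ be the indicator vector of $\{i:i>k\}$. Define the normalized *steps* and the *logit scale* by
$$\boldsymbol\phi_k=\frac{P\mathbf h_k}{\|P\mathbf h_k\|},\qquad s_x=\frac12\ln\frac{x}{d-x}\quad(0<x<d),$$
with $s_0=-\infty$ and $s_d=\infty$. Let $\mathcal C$ be the cone of the vectors $P\mathcal M[\mathbf t]$ with $\mathcal M$ non-decreasing.

**Lemma 1** (Properties of the steps). *The cone $\mathcal C$ consists of the non-negative combinations of the steps at the cuts, and $\langle\boldsymbol\phi_k,\boldsymbol\phi_l\rangle=e^{-|s_k-s_l|}$.*

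*Proof.* A vector $\mathcal M[\mathbf t]$ is a constant plus the sum of its jumps. For $k\le l$ we have $\langle P\mathbf h_k,P\mathbf h_l\rangle=k(d-l)/d$, and normalizing gives the formula. ∎

This is the classical change of time from the Brownian bridge to the Ornstein–Uhlenbeck process [14].

### 2.2. Problem formulation

A background window is a constant plus Gaussian white noise of variance $\sigma^2$. A matching window is $\mathcal M[\mathbf t]$ plus such noise, and its signal-to-noise ratio is $\rho^2=\|P\mathcal M[\mathbf t]\|^2/\sigma^2$.

The particular measures studied below are invariant to offsets and positive scaling of $\mathbf w$. Our impossibility bounds hold even when the offset and $\sigma$ are known. It therefore suffices to distinguish
$$\mathbf w=\boldsymbol\zeta\quad\text{from}\quad\mathbf w=\boldsymbol\theta+\boldsymbol\zeta,\qquad \boldsymbol\zeta\sim\mathcal N(0,\mathbb I),\quad\boldsymbol\theta\in\mathcal C,\quad\|\boldsymbol\theta\|=\rho .$$

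A *measure* is any measurable function $D$ of $\mathbf w$, possibly depending on $\mathbf t$. It reports a match when its value is below a threshold. The threshold is chosen, with randomization at ties, to give false positive rate $\alpha$.

**Definition 1** (Guaranteed power and efficiency). The *guaranteed power* $\beta_D(\alpha,\rho)$ is the infimum of the true positive rate over $\boldsymbol\theta\in\mathcal C$ with $\|\boldsymbol\theta\|=\rho$. A sequence of measures has *efficiency* $c$ if, for all $\kappa>0$ and $\alpha\in(0,1)$,
$$\beta_D(\alpha,\rho)\to\Phi(c\kappa-z_\alpha)\qquad\text{as }d\to\infty\text{ with }\rho^2=\kappa\sqrt{\ln d}.\tag{1}$$

All asymptotic statements refer to this regime and to templates with distinct coordinates. The energy needed for a given guarantee is inversely proportional to $c$.

The unfavourable signals constructed in our proofs do not depend on $\alpha$. For each efficiency $c$ found below, integrating over $\alpha$ therefore shows that the worst-case AUC tends to $\Phi(c\kappa/\sqrt2)$.

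## 3. The minimax binning technique

### 3.1. The worst distortion for a given binning

For a cut $k$ lying strictly between consecutive bin boundaries $p<q$, put
$$\eta_k=\frac{d\,(k-p)(q-k)}{(q-p)\,k\,(d-k)}=\frac{2}{\coth(s_k-s_p)+\coth(s_q-s_k)}.\tag{2}$$
The second form follows from $1-e^{-2(s_y-s_x)}=d(y-x)/(y(d-x))$. Put $\eta_k=0$ if $k$ is a bin boundary, and let $\eta(A)$ be the maximum of $\eta_k$ over all cuts.

**Theorem 1** (On the worst monotonic distortion). *For every template, ties allowed,*
$$\max_{\boldsymbol\theta\in\mathcal C\setminus\{0\}}D_A(\mathbf t,\boldsymbol\theta)=\eta(A),$$
*and a single step attains the maximum. For a fixed number of bins $2\le b<d$, a binning minimizing $\eta(A)$ maximizes the guaranteed power simultaneously for all $\alpha$ and $\rho$.*

*Proof.* Let $k\le l$ be cuts. The product $\langle(\mathbb I-A)\mathbf h_k,\mathbf h_l\rangle$ vanishes unless $p<k\le l<q$ for some bin $(p,q]$. In that case it equals $(k-p)(q-l)/(q-p)$. Since $(q-l)/(d-l)\le(q-k)/(d-k)$, this is at most $\eta_k\,k(d-l)/d$. Hence
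$$\langle(\mathbb I-A)\boldsymbol\phi_k,\boldsymbol\phi_l\rangle\le\eta_k\langle\boldsymbol\phi_k,\boldsymbol\phi_l\rangle,$$
with equality for $k=l$. Expanding $\boldsymbol\theta$ with non-negative coefficients proves the first claim.

Now put $v=D_A(\mathbf t,\boldsymbol\theta)$. Then $D_A(\mathbf t,\mathbf w)=Y/(X+Y)$, where
$$X=\|AP\mathbf w\|^2\sim\chi^2_{b-1}\big((1-v)\rho^2\big),\qquad Y=\|\mathbf w-A\mathbf w\|^2\sim\chi^2_{d-b}(v\rho^2)\tag{3}$$
are independent non-central chi-squared variables. Such variables increase stochastically with their non-centrality, and the threshold depends only on $d$, $b$ and $\alpha$. The power is therefore a non-increasing function of $v$, and it is the same function for all binnings with $b$ bins. ∎

Since $\eta(A)$ is the largest of the costs of the individual bins, dynamic programming over the last bin boundary finds an exact minimizer in polynomial time.

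### 3.2. Logit binning and the number of bins

Equation (2) suggests bins of equal width on the logit scale. For distinct coordinates and $\Delta>0$, define *logit binning* as follows. Start from $k_1=1$. Given $k_j<d-1$, let
$$k_{j+1}=\max\big(k_j+1,\ \max\{k\le d-1:\ s_k-s_{k_j}\le\Delta\}\big).$$
The last bin is $\{d\}$. From now on, $L=\ln(2d-1)$.

**Proposition 1** (On approximate invariance to all monotonic distortions). *Let the coordinates of $\mathbf t$ be distinct. Logit binning satisfies $\eta(A)\le\tanh(\Delta/2)$ and has $b\sim(\ln d)/\Delta$ bins. Every binning with $b$ bins satisfies*
$$\eta(A)\ge\tanh\left(\frac{L-2\ln L}{2b}-\frac{12}{L^2}\right).\tag{4}$$

*Proof.* See Appendix A. ∎

Adding bins retains more of the signal but also fits more of the noise. The next theorem gives the best balance.

**Theorem 2** (On the optimal number of bins). *With logit binning, nUV has efficiency*
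$$c(\Delta)=\frac{\sqrt{2\Delta}}{1+e^{\Delta}}.$$
*The maximum $c_{\rm bin}\approx0.393$ is attained at the root $\Delta_*\approx0.7388$ of $2\Delta=1+e^{-\Delta}$. Every sequence of binnings, with any numbers of bins, satisfies*
$$\limsup\beta_{D_A}(\alpha,\rho)\le\Phi(c_{\rm bin}\kappa-z_\alpha).$$

*Proof.* See Appendix B. ∎

The optimal rule thus uses about $1.35\ln d$ bins, and the odds $k/(d-k)$ grow by a factor of about $4.38$ from one boundary to the next.

## 4. The minimax dissimilarity measure

### 4.1. Averaging the two-bin slicings

Define
$$\Psi(y)=\int_0^y\frac{e^x-1}{x}\,dx,\qquad\gamma=\min_{y>0}\frac{\Psi(y)}{y^2},\qquad c_*=\sqrt{2\gamma}.$$
The function $\Psi(y)/y^2=1/y+1/4+y/18+\cdots$ is strictly convex and tends to infinity at both ends. We denote its minimizer by $a^2$. It is the positive root of $e^y-1=2\Psi(y)$, and numerically $a\approx1.579$ and $c_*\approx1.336$.

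Let $r_k=\langle\boldsymbol\phi_k,\mathbf w\rangle/\|P\mathbf w\|$. Then $1-r_k^2$ is the nUV of the two-bin slicing at $k$. We combine all these slicings into the similarity score
$$W(\mathbf w)=\sum_{k=1}^{d-1}\omega_k\exp\left(a\sqrt d\;r_k-\frac{a^2}2\right),\qquad\omega_k=s_{k+1/2}-s_{k-1/2}.\tag{5}$$
The weights add up to $L$. Once the template is sorted, cumulative sums give $W$ in $O(d)$ operations. The score does not involve $\sigma$, $\kappa$ or $\alpha$.

Exponential averages of change-point statistics are known from the work of Andrews and Ploberger [15], where they maximize a weighted average power. With the weights and the exponent in (5), the average is optimal against the whole monotone cone.

### 4.2. Statistical analysis

For $\boldsymbol\theta=\sum_k\mu_k\boldsymbol\phi_k\in\mathcal C$, define its *profile* by
$$F(u)=\sum_k\mu_ke^{-|u-s_k|},\qquad u\in\mathbb R.$$
Lemma 1 and the triangle inequality give
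$$F(s_k)=\langle\boldsymbol\phi_k,\boldsymbol\theta\rangle,\qquad\|\boldsymbol\theta\|^2=\sum_k\mu_kF(s_k),\qquad F(u)\ge e^{-|u-u'|}F(u').\tag{6}$$

Nearby steps are strongly correlated, so the problem does not separate into independent coordinates. The following inequality reduces it to a scalar problem.

**Lemma 2** (On the reduction to a single step). *Let $g\ge0$ be non-decreasing, and suppose that $\int_0^yg\ge\gamma y^2$ for $0\le y\le\|F\|_\infty$. Then*
$$\int_{\mathbb R}F(u)\,g(F(u))\,du\ge2\gamma\|\boldsymbol\theta\|^2.$$

*Proof.* Expand the first factor $F$, and apply the inequality in (6) inside $g$:
$$\int Fg(F)\ge\sum_k\mu_k\int e^{-|u-s_k|}\,g\big(F(s_k)e^{-|u-s_k|}\big)\,du=\sum_k\frac{2\mu_k}{F(s_k)}\int_0^{F(s_k)}g .$$
The last sum is at least $2\gamma\sum_k\mu_kF(s_k)=2\gamma\|\boldsymbol\theta\|^2$. ∎

Applied to $a\boldsymbol\theta$ with $g(y)=(e^y-1)/y$, the lemma gives
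$$\int(e^{aF}-1)\ge c_*^2a^2\|\boldsymbol\theta\|^2,$$
with equality for a single step of norm $a$. This explains the next two propositions. The first says that every monotonic signal raises $W$ by a guaranteed amount. The second is proved with random staircases of well-separated steps of norm close to $a$. Put
$$T(\mathbf w)=\frac{W(\mathbf w)-L}{c_*a^2\sqrt L}.$$

**Proposition 2** (On the distribution of the score). *The variable $T(\boldsymbol\zeta)$ converges in distribution to $\mathcal N(0,1)$. For every sequence $\boldsymbol\theta\in\mathcal C$ with $\|\boldsymbol\theta\|\ge\rho$,*
$$T(\boldsymbol\theta+\boldsymbol\zeta)\ge T(\boldsymbol\zeta)+c_*\kappa-o_P(1).$$

*Proof.* See Appendix C. ∎

**Proposition 3** (On the least favourable distortion). *There are probability distributions $\pi$ on $\{\boldsymbol\theta\in\mathcal C:\|\boldsymbol\theta\|=\rho\}$ whose likelihood ratios*
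$$\Lambda=\int e^{\langle\boldsymbol\theta,\boldsymbol\zeta\rangle-\rho^2/2}\,\pi(d\boldsymbol\theta)$$
*satisfy $\limsup\mathbb E\Lambda^2\le e^{c_*^2\kappa^2}$.*

*Proof.* See Appendix D. ∎

**Theorem 3** (On the exact limit of template matching). *The dissimilarity $-W$ has efficiency $c_*$. Every sequence of measures $D$, even one depending on $\kappa$ and $\alpha$, satisfies*
$$\limsup\beta_D(\alpha,\rho)\le\Phi(c_*\kappa-z_\alpha).$$
*Both statements remain true if the worst case is taken over $\|\boldsymbol\theta\|\ge\rho$.*

*Proof.* Proposition 2 holds for every sequence of signals. The guaranteed power of $-W$ over $\|\boldsymbol\theta\|\ge\rho$ therefore has lower limit at least $\Phi(c_*\kappa-z_\alpha)$. It remains to bound the power of an arbitrary test, averaged over $\pi$.

Put $\delta=c_*\kappa$, $f(x)=e^{\delta x-\delta^2/2}$ and $f_K=\min(f,K)$. Let $N$ be standard normal, and write $T=T(\boldsymbol\zeta)$. The function $f_K$ is bounded, continuous and non-decreasing, so Proposition 2 gives
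$$\mathbb E[\Lambda f_K(T)]=\int\mathbb Ef_K(T(\boldsymbol\theta+\boldsymbol\zeta))\,\pi(d\boldsymbol\theta)\ge\mathbb Ef_K(N+\delta)-o(1).$$
We have $\mathbb Ef_K(N+\delta)=\mathbb E[f(N)f_K(N)]$ and $\mathbb Ef(N)^2=e^{\delta^2}$. Expanding the square and using Proposition 3, we obtain
$$\limsup\mathbb E\big(\Lambda-f_K(T)\big)^2\le\mathbb E\big(f(N)-f_K(N)\big)^2.\tag{7}$$
The right-hand side tends to $0$ as $K\to\infty$.

Let $\varphi$ be a test with false positive rate $\alpha$, and put $\tau=f(z_\alpha)$. Its average power is
$$\mathbb E[\Lambda\varphi]\le\tau\alpha+\mathbb E(\Lambda-\tau)_+ .$$
By (7), letting $d\to\infty$ and then $K\to\infty$, this bound tends to
$$\tau\alpha+\mathbb E(f(N)-\tau)_+=\Phi(\delta-z_\alpha).\qquad∎$$

In the terminology of [9], the theorem gives the minimax testing radius together with its constant.

**Corollary 1** (The testing radius of the monotone cone). *Fix $r\in(0,1)$. Let $\rho_d$ be the infimum of those $\rho$ for which some test has false positive rate plus worst false negative rate over $\|\boldsymbol\theta\|\ge\rho$ at most $r$. Then*
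$$\rho_d^2\sim\frac{2z_{r/2}}{c_*}\sqrt{\ln d}.$$

*Proof.* The best guaranteed power is monotone in $\alpha$, and its limit increases continuously from $0$ to $1$. The convergence is therefore uniform in $\alpha$. The minimum over $\alpha$ of $\alpha+\Phi(z_\alpha-c_*\kappa)$ is $2\Phi(-c_*\kappa/2)$, which is strictly decreasing in $\kappa$. Setting it equal to $r$ gives the claim. ∎

## 5. Comparison of the Results

### 5.1. The likelihood ratio test

The natural unbinned competitor fits the best non-decreasing mapping:
$$D_{\rm iso}(\mathbf t,\mathbf w)=\min_{\mathbf v\in\mathcal C}\frac{\|P\mathbf w-\mathbf v\|^2}{\|P\mathbf w\|^2}.$$
Thresholding it is the likelihood ratio test with unknown offset and variance. We compute its efficiency as a benchmark; general power formulae for known variance are in [10].

**Proposition 4** (On the isotonic measure). *The measure $D_{\rm iso}$ has efficiency $1/\sqrt3$.*

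*Proof.* See Appendix E. ∎

| Measure | Efficiency | Relative energy needed | Limiting worst-case AUC at $\kappa=1$ |
|---|---|---|---|
| nUV with the best binning | 0.393 | 3.40 | 0.61 |
| Isotonic fit | 0.577 | 2.31 | 0.66 |
| Average (5) | 1.336 | 1 | 0.83 |

Unlike $W$, nUV also detects non-increasing mappings. To cover both directions, one can report a match when $\max(T(\mathbf w),T(-\mathbf w))>z_{\alpha/2}$. By Proposition 2, this rule has asymptotic false positive rate at most $\alpha$ and power at least $\Phi(c_*\kappa-z_{\alpha/2})$. We do not claim that it is minimax for the two-sided problem.

### 5.2. An example and a note on equal frequency binning

For $d=1024$, logit binning with $\Delta_*$ has twelve bins, with inner boundaries
$$1,\ 4,\ 17,\ 70,\ 249,\ 598,\ 880,\ 987,\ 1015,\ 1021,\ 1023.$$
Every non-constant, noise-free monotonic distortion of the template then has nUV at most $0.354$. With twelve bins of equal frequency, (2) shows that the step at $k=1$ has nUV above $0.989$.

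More generally, if the first bin has $q$ elements, then $1-\eta(A)\le1/q$. Equal frequency binning has $q\ge d/(2b)$, so $(1-\eta(A))\rho^2/\sqrt b\le2\rho^2/\sqrt d$. By the argument in Appendix B, its guaranteed power is at most $\alpha+o(1)$ whenever $\rho^2=o(\sqrt d)$, for any number of bins.

## 6. Conclusions

When a distortion is only known to be non-decreasing, the worst case for nUV is a single step, and logarithmically many bins of equal logit width are asymptotically optimal. Such a binning attains the optimal detection rate, but needs $3.40$ times the minimal signal energy. Averaging the two-bin slicings as in (5) removes this loss and attains the exact minimax ROC curve of the monotone cone.

Theorem 1 holds for every template size and allows ties. The efficiencies are limits for distinct template values and Gaussian noise. Their large parameter is $\ln d$, so convergence may be slow, and we have not measured the gains at practical template sizes.

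## Appendix A. The logit grid and the proof of Proposition 1

The cells $[s_{k-1/2},s_{k+1/2})$, $1\le k<d$, have lengths $\omega_k$ and partition $I=[-L/2,L/2)$. For $u\in I$, let $k(u)$ be the index of its cell, and put $[u]=s_{k(u)}$. We have
$$\omega_k\le\frac1{2k-1}+\frac1{2(d-k)-1}\le\frac2{\min(k,d-k)}.$$
If $u=s_x$ lies in cell $k$, then $\min(k,d-k)\ge\frac23\min(x,d-x)\ge\frac d3e^{-2|u|}$. Consequently,
$$|[u]-u|\le\omega_{k(u)}\le\min\big(2,\ 12e^{2|u|-L}\big).\tag{8}$$
On the interval $J=\{u:|u|\le L/2-\ln L\}$, the rounding error is thus at most $\epsilon=12/L^2$. It also follows from (8) that
$$\sum_l\omega_le^{-|s_k-s_l|}=\int_Ie^{-|s_k-[u]|}\,du\le2e^2.\tag{9}$$

*Upper bound.* Every bin of logit binning is a singleton or has logit width at most $\Delta$. Since $\coth$ is convex and decreasing on $(0,\infty)$, (2) gives $\eta(A)\le\tanh(\Delta/2)$.

*Number of bins.* We have $s_{k+1}-s_k\le1/\min(k,d-k-1)$. Fix an integer $m>1/\Delta$. All but $O(m)$ bins have both boundaries in $[m,d-m-1]$, and their widths lie in $[\Delta-1/m,\Delta]$. The other inner bins have width at most $\max(\Delta,1)$. The widths of the inner bins add up to $\ln(d-1)$. Letting $d\to\infty$ and then $m\to\infty$ gives $b\sim(\ln d)/\Delta$.

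*Lower bound.* The boundaries of any binning divide $J$ into at most $b$ intervals. Let $u$ be the midpoint of the longest one. Then $[u]$ is at distance at least $|J|/(2b)-\epsilon$ from every boundary. If this number is positive, (2) with $k=k(u)$ gives (4). Otherwise (4) is trivial. ∎

## Appendix B. Proof of Theorem 2

Differentiating $\ln c(\Delta)$ gives the equation for $\Delta_*$. For $b=1$ and $b=d$ the measure is constant and has power $\alpha$, so assume $2\le b<d$.

Put $\nu=(1-\eta(A))\rho^2$ and $\Delta_d=|J|/b$. By (4) and the identity $1-\tanh x=2/(1+e^{2x})$, every sequence of binnings satisfies
$$\frac{\nu}{\sqrt{2b}}\le(1+o(1))\,\kappa\,c(\Delta_d).\tag{10}$$

Consider the worst step in (3). Replacing $Y$ by a central variable can only increase the power. The resulting test is a randomized level-$\alpha$ test of $X\sim\chi^2_{b-1}(0)$ against $X\sim\chi^2_{b-1}(\nu)$. The likelihood ratio of these laws increases with $X$, so its power is at most that of the level-$\alpha$ test that thresholds $X$.

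By passing to subsequences, it suffices to treat two cases. If $b$ is bounded, then $\Delta_d\to\infty$ and (10) gives $\nu\to0$, so the power of that test tends to $\alpha$. If $b\to\infty$, then $\nu=O(\sqrt b)$, and
$$\frac{X-b-\nu}{\sqrt{2b}}\to\mathcal N(0,1).\tag{11}$$
The same holds for background windows with $\nu=0$. The power is therefore at most $\Phi(\nu/\sqrt{2b}-z_\alpha)+o(1)$. Together with (10), this proves the bound for all binnings.

For logit binning, Proposition 1 and (10) give $\nu/\sqrt{2b}\to\kappa c(\Delta)$. Under both hypotheses, $X=O_P(L)$ and $\operatorname{var}(\mathbf w)=1+O_P(d^{-1/2})$. Hence
$$d(1-D_A)=X/\operatorname{var}(\mathbf w)=X+o_P(1).$$
By the proof of Theorem 1, the worst step determines the guaranteed power. Now (11) gives (1) with $c=c(\Delta)$. ∎

## Appendix C. Proof of Proposition 2

Put $Z_k=\langle\boldsymbol\phi_k,\boldsymbol\zeta\rangle$, $V_k=e^{aZ_k-a^2/2}$ and $H=(\ln L)^2$. Let $G$ be the profile of $a\boldsymbol\theta=\sum_k\mu_k\boldsymbol\phi_k$. Outside $I$, it decays exponentially with unit rate. By (6),
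$$a^2\|\boldsymbol\theta\|^2\le\|G\|_\infty\sum_k\mu_k=\tfrac12\|G\|_\infty\int G\le\tfrac12\|G\|_\infty^2(L+2).$$
For large $d$, this gives
$$\|\boldsymbol\theta\|\le\|G\|_\infty\sqrt L.\tag{12}$$

*Step 1: removing the normalization.* Define
$$W_0(\mathbf w)=\sum_k\omega_ke^{a\langle\boldsymbol\phi_k,\mathbf w\rangle-a^2/2},\qquad\hat\sigma=\|P\mathbf w\|/\sqrt d,$$
so that $W(\mathbf w)=W_0(\mathbf w/\hat\sigma)$. Suppose that $\|G\|_\infty\le H$, which includes the case $\boldsymbol\theta=0$. Then $\hat\sigma=1+O_P(H\sqrt{L/d})$ by (12). A union bound gives $\max_k|\langle\boldsymbol\phi_k,\mathbf w\rangle|=O_P(\sqrt L)$. The normalization therefore changes all exponents uniformly by $O_P(HL/\sqrt d)$, and
$$W(\mathbf w)=(1+o_P(1/L))\,W_0(\mathbf w).\tag{13}$$

*Step 2: background windows.* By Lemma 1, $(Z_k)$ has the law of $(U(s_k))$, where $U$ is the centred stationary Gaussian process with covariance $e^{-|u-u'|}$. Put $V(u)=e^{aU(u)-a^2/2}$. Then
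$$\mathbb EV(u)=1,\qquad\operatorname{Cov}(V(u),V(u'))=\exp\big(a^2e^{-|u-u'|}\big)-1.\tag{14}$$
In particular, $\mathbb E|V(u)-V(u')|\le C|u-u'|^{1/2}$ for an absolute constant $C$. By (8), $\int_I|[u]-u|^{1/2}du$ is bounded. Thus $W_0(\boldsymbol\zeta)$ has the law of
$$\int_IV([u])\,du=\int_IV(u)\,du+O_P(1).$$

We use the continuous-time Breuer–Major theorem [16]. It states that if $U$ is a stationary standard Gaussian process with continuous, absolutely integrable covariance, and $f(U(0))$ is centred and square integrable, then $L^{-1/2}\int_0^Lf(U(u))\,du$ converges to a centred normal law of variance $\int_{\mathbb R}\operatorname{Cov}(f(U(0)),f(U(u)))\,du$.

By (14), this variance is $2\Psi(a^2)=c_*^2a^4$ in our case. Together with (13), this proves the first assertion. For the second, we split the sequence of signals into two subsequences.

*Step 3: signals with $\|G\|_\infty\le H$.* Put
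$$g(y)=\min\left(\frac{e^y-1}{y},\ 2\gamma H\right),\qquad\psi(y)=yg(y).$$
The difference $\int_0^yg-\gamma y^2$ is non-negative until the truncation begins, by the definition of $\gamma$. Afterwards its derivative is $2\gamma(H-y)$. The difference is therefore non-negative on $[0,H]$, and Lemma 2 applies to the profile $e^{-\epsilon}G$.

Let $\psi_k=\psi(G(s_k))$ and $m=\sum_k\omega_k\psi_k$. On $J$ we have $G([u])\ge e^{-\epsilon}G(u)$, and $\int_{\mathbb R\setminus J}G\le H(2\ln L+2)$. Hence
$$m\ge\int_J\psi(e^{-\epsilon}G)\ge2\gamma e^{-2\epsilon}a^2\|\boldsymbol\theta\|^2-2\gamma H^2(2\ln L+2)\ge\big(c_*^2a^2\kappa-o(1)\big)\sqrt L.$$

By (14), $0\le\operatorname{Cov}(V_k,V_l)\le e^{a^2}e^{-|s_k-s_l|}$. Using $2\psi_k\psi_l\le\psi_k^2+\psi_l^2$, (9) and $\psi_k\le2\gamma H^2$, we get
$$\operatorname{Var}\Big(\sum_k\omega_k\psi_kV_k\Big)\le2e^{a^2+2}\sum_k\omega_k\psi_k^2=O(H^2m)=o(m^2).$$
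Chebyshev's inequality now gives
$$W_0(\boldsymbol\theta+\boldsymbol\zeta)-W_0(\boldsymbol\zeta)=\sum_k\omega_k\big(e^{G(s_k)}-1\big)V_k\ge\sum_k\omega_k\psi_kV_k=(1+o_P(1))\,m.$$
Thus
$$W_0(\boldsymbol\theta+\boldsymbol\zeta)\ge W_0(\boldsymbol\zeta)+\big(c_*^2a^2\kappa-o_P(1)\big)\sqrt L.$$
The right-hand side is $O_P(L)$, so (13) transfers this inequality to $W$, as required.

*Step 4: signals with $\|G\|_\infty>H$.* The maximum of $G$ is attained in $[s_1,s_{d-1}]$. Choose a unit interval $I'\subset I$ containing a maximizer. By (6) and (8), $G([u])\ge e^{-3}\|G\|_\infty$ on $I'$. Write $W$ as an integral over $I$, restrict it to $I'$, and apply Jensen's inequality:
$$\ln W(\boldsymbol\theta+\boldsymbol\zeta)\ge\frac{e^{-3}\|G\|_\infty+a\int_{I'}Z_{k(u)}\,du}{\hat\sigma}-\frac{a^2}2.$$
The integral is centred and has variance at most $1$. With probability tending to one, the numerator is therefore at least $e^{-4}\|G\|_\infty$, and (12) gives $\hat\sigma\le2+\|G\|_\infty\sqrt{L/d}$.

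The ratio of these two bounds increases with $\|G\|_\infty$, so it is at least $e^{-4}H/3$ for large $d$. Since $H/\ln L\to\infty$, it follows that $T(\boldsymbol\theta+\boldsymbol\zeta)\to\infty$ in probability. ∎

## Appendix D. Proof of Proposition 3

Sparse random jumps on a geometric grid also underlie the lower bound in [9]. To obtain the sharp constant, we spread the jump locations continuously and give the jumps the norm $a$.

Place $n=\lfloor|J|/(\ell+2\ln L)\rfloor$ intervals of length $\ell=L^{1/4}$ in $J$, separated by gaps of length $2\ln L$. Then $n\ell\sim L$. Choose $u_j$ uniformly in the $j$th interval, and let $B_j$ be a Bernoulli variable with parameter
$$p=(1+L^{-1/8})\frac{\rho^2}{a^2n}=O(L^{-1/4}).$$
All these variables are independent. Put
$$\boldsymbol\vartheta=a\sum_jB_j\boldsymbol\phi_{k(u_j)}\in\mathcal C.$$

The mean of $\sum_jB_j$ exceeds $\rho^2/a^2$ by a quantity of order $L^{3/8}$, while its standard deviation is $O(L^{1/4})$. The event $\mathcal E=\{a^2\sum_jB_j\ge\rho^2\}$ therefore has probability tending to one. On $\mathcal E$ we have $\|\boldsymbol\vartheta\|\ge\rho$, because inner products of steps are positive. Let $\pi$ be the law of $\rho\boldsymbol\vartheta/\|\boldsymbol\vartheta\|$ conditional on $\mathcal E$.

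Denote independent copies by primes. Shrinking vectors of $\mathcal C$ decreases their inner product, so
$$\mathbb E\Lambda^2=\mathbb E_{\pi\otimes\pi}e^{\langle\boldsymbol\theta,\boldsymbol\theta'\rangle}\le\mathbb P(\mathcal E)^{-2}\,\mathbb Ee^{\langle\boldsymbol\vartheta,\boldsymbol\vartheta'\rangle}.$$
By Lemma 1,
$$\langle\boldsymbol\vartheta,\boldsymbol\vartheta'\rangle=a^2\sum_{i,j}B_iB_j'e^{-|[u_i]-[u_j']|}.$$
Removing the rounding changes each exponential by at most $2\epsilon$. After that, each exponential with $i\ne j$ is at most $L^{-2}$. These two contributions total $O(n^2/L^2)=o(1)$, deterministically. The diagonal terms are independent, and each satisfies
$$\mathbb E\exp\big(a^2B_jB_j'e^{-|u_j-u_j'|}\big)\le1+\frac{p^2}{\ell}\int_{\mathbb R}\big(e^{a^2e^{-|u|}}-1\big)du=1+\frac{2p^2\Psi(a^2)}{\ell}.$$
Finally, $np^2/\ell\to\kappa^2/a^4$ and $2\Psi(a^2)=c_*^2a^4$. Multiplying the $n$ bounds proves the proposition. ∎

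## Appendix E. Proof of Proposition 4

Let
$$Q_d(\mathbf w)=\max_{\mathbf v\in\mathcal C}\big(2\langle\mathbf v,\mathbf w\rangle-\|\mathbf v\|^2\big),$$
which is the squared norm of the projection of $\mathbf w$ onto $\mathcal C$. Then $d(1-D_{\rm iso})=Q_d(\mathbf w)/\operatorname{var}(\mathbf w)$.

It is classical [6] that $Q_d(\boldsymbol\zeta)$ has the law $\chi^2_{R-1}$, where $R$ is the number of cycles of a uniform random permutation of $d$ elements. Equivalently, it has the law of $\sum_{j=2}^dB_jN_j^2$, with independent Bernoulli$(1/j)$ variables $B_j$ and standard normal variables $N_j$. The mean is $L+O(1)$, the variance is $3L+O(1)$, and the absolute third central moments of the terms add up to $O(L)$. Lyapunov's theorem gives
$$\frac{Q_d(\boldsymbol\zeta)-L}{\sqrt{3L}}\to\mathcal N(0,1).\tag{15}$$
Projection is $1$-Lipschitz, so $Q_d(\mathbf w)=O_P(L)$ under both hypotheses. Division by $\operatorname{var}(\mathbf w)$ is therefore negligible, as in Appendix B.

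For the lower bound, take $\mathbf v$ to be $\boldsymbol\theta$ plus the projection of $\boldsymbol\zeta$. Every signal of norm $\rho$ then satisfies
$$Q_d(\boldsymbol\theta+\boldsymbol\zeta)\ge Q_d(\boldsymbol\zeta)+\rho^2+2\langle\boldsymbol\theta,\boldsymbol\zeta\rangle=Q_d(\boldsymbol\zeta)+\rho^2+O_P(\rho).$$

For the upper bound, take $\boldsymbol\theta=\rho\boldsymbol\phi_{d-1}$. Up to a constant vector, which does not affect $Q_d$, this adds $\rho'=\rho\sqrt{d/(d-1)}$ to the last coordinate. Enlarging $\mathcal C$ to all vectors whose first $d-1$ coordinates are non-decreasing gives
$$Q_d(\boldsymbol\theta+\boldsymbol\zeta)\le Q_{d-1}(\zeta_1,\dots,\zeta_{d-1})+\frac{(\zeta_1+\dots+\zeta_{d-1})^2}{d-1}+(\rho'+\zeta_d)^2.$$
The last two terms equal $\rho^2+O_P(\rho)$. Since $\rho=o(\sqrt L)$ and $\rho^2/\sqrt{3L}\to\kappa/\sqrt3$, the two bounds and (15) prove the claim. ∎
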